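\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}

\title{The Price of Caching Without Knowing the SNR in Poisson Device-to-Device Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Device-to-device (D2D) caches are filled before the signal-to-noise ratio (SNR) of the delivery phase is known. We ask how much extra power one fixed caching distribution needs in order to match, at every SNR, the density of successful receptions of the distribution optimized for that SNR. We use the sequential serving model of Malak, Al-Shalash and Andrews, with Poisson users, independent placement, one file per cache, Rayleigh fading, path loss exponent $\alpha>2$ and $M$ files. The required power factor is written $K^{\alpha/2}$. For every request distribution, we determine the least margin $K$ within factors that depend only on $\alpha$, and attain it with an explicit caching distribution. For Zipf requests with fixed exponent $\gamma_r>0$ and $M\to\infty$, there is a phase transition at $\gamma_r=1+\alpha/2$. The least margin is of order $\ln M$ below this point, of order $\ln\ln M$ at it, and bounded above it. We find both leading constants. Below the transition, every asymptotically minimax caching distribution converges in total variation to Benford's law, while the flattened Zipf law that is optimal at high SNR needs a margin polynomial in $M$. When only the ranking of the files is known, we solve the minimax problem exactly for every catalog size and cache size.
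\end{abstract}

\section{Introduction}
\label{intro}
D2D caching moves popular content onto mobile devices ahead of time, so that later requests can be served over short links. Placement and delivery may be days apart. In the meantime the devices move between crowded and empty areas, and between good and poor propagation conditions. A caching distribution should therefore work at an SNR and a user density that were unknown when it was chosen.

Malak, Al-Shalash and Andrews \cite{Malak2016} gave a candidate with this flavor. They maximized the density of successful receptions (DSR) in a Poisson network that serves one file at a time. For small noise, they found that the best caching pmf $p_c$ is a flattened copy of the request pmf $p_r$:
\begin{equation}
\label{flat}
p_c(i)\propto p_r(i)^{1/(1+\alpha/2)}.
\end{equation}
This rule involves neither the noise nor the density. Using a separability assumption, they proposed it as an approximation for arbitrary noise. A second approximation, for $\alpha=4$, led them to a shifted and scaled form of Benford's law.

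Their proposal raises a question that, to our knowledge, has not been studied. \emph{Among all caching distributions that ignore the noise level, which is best, and how much does it lose?} We measure the loss by the link margin needed to make up for it. For Zipf requests, both laws of \cite{Malak2016} turn out to be part of the answer, on opposite sides of a phase transition.

\subsection{Related Work}
When the network parameters are known, optimal independent placement is typically a concave program with a water-filling solution. Such solutions were obtained for cellular coverage models in \cite{Blaszczyszyn2015}, for clustered D2D networks in \cite{Ji2015}, and for Poisson helper networks with fading in \cite{Chae2016}. Spatially dependent placement is studied in \cite{Malak2020}. Robust and learning-based designs \cite{Ye2019,Bharath2015} address uncertainty in the file popularities. Here the uncertainty is in the channel, and the water-filling solution is the benchmark.

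Goel and Meyerson \cite{Goel2006} use approximate majorization to find one allocation that is good for all symmetric concave profits, with logarithmic guarantees. Small portfolios of allocations are studied in \cite{Gupta2025}, and online allocation for many objectives at once in \cite{Banerjee2026}. In our problem the objective is weighted by popularity and the budget is unknown. The standard harmonic bound on a sorted vector gives a margin of at most $1+\ln M$. It says nothing about when this margin is necessary, or about the best constant.

The closest analogue of our ranking-only problem is minimax coding for a source with unknown but ordered probabilities, due to Rissanen \cite{Rissanen1978} and Ryabko \cite{Ryabko1979}. We borrow the reduction to uniform distributions on prefixes from that problem. Our distribution for general requests is modeled on Shtarkov's idea of normalizing the upper envelope of a family \cite{Shtarkov1987}. Tilted distributions and harmonic factors also appear together in Ar{\i}kan's guessing inequality \cite{Arikan1996}. Critical Zipf exponents occur in the scaling laws of caching networks with known parameters \cite{Gitzenis2013}.

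\subsection{Contributions}
All results concern the sequential model with independent placement described in Sect.~\ref{Model}. Caches hold one file, except in Sect.~\ref{Ranking}.

{\bf The margin for every request distribution.} In Sect.~\ref{General}, we define an explicit sum $S(p_r)\in[1,1+\ln M]$ and prove that the least margin is of order $S(p_r)$. It is attained, up to a constant, by normalizing (\ref{flat}) separately at each popularity level. If one of $L$ prepared distributions may be selected after the SNR is revealed, the least margin is of order $1+S(p_r)/L$. The constants depend only on $\alpha$.

{\bf A phase transition for Zipf requests.} In Sect.~\ref{Zipf}, we fix $\gamma_r>0$ and let $M\to\infty$. The least margin is of order $\ln M$, $\ln\ln M$ or $1$ according as $\gamma_r$ is below, at or above $1+\alpha/2$. We obtain the exact leading constant in the first two cases.

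{\bf Benford's law as the minimax limit.} For $0<\gamma_r<1+\alpha/2$, every caching pmf that attains the leading constant converges in total variation to $F_B(i)=\log_{M+1}(1+1/i)$. The limit depends on neither $\gamma_r$ nor $\alpha$.

{\bf An exact solution when only the ranking is known.} In Sect.~\ref{Ranking}, we find the minimax margin and the unique minimax caching rule in closed form. For $\alpha=4$ and one file per cache, the rule is $p_c(i)\propto(3i^2-3i+1)^{-1/2}$.

{\bf Insights.} As the SNR grows, the optimized cache spreads over more files. For Zipf requests below the transition, each decade of ranks takes a substantial share of the storage at some SNR. A fixed distribution has to provide for all decades, and it is asymptotically best to give them equal shares. This is Benford's law. Above the transition, the first few files take most of the storage at every SNR, and flattening needs only a bounded margin.

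\section{System Model}
\label{Model}
We adopt the sequential serving model of \cite[Sect.~IV]{Malak2016}. Users form a planar Poisson point process of density $\lambda$. Each is independently a transmitter with a fixed probability $\gamma_1\in(0,1)$, and a receiver otherwise. A receiver requests file $i$ with probability $p_i=p_r(i)$, where $p_1\geq\dots\geq p_M>0$. Each transmitter independently stores one file, which is file $i$ with probability $q_i=p_c(i)$.

Files are served one at a time. A receiver connects to the nearest holder of its file over a Rayleigh fading link, and the other holders of that file interfere. With transmit power $1/\mu$, noise power $\sigma^2>0$ and SINR threshold $T$, the coverage probability for file $i$ is \cite{Andrews2011,Malak2016}
\begin{equation}
\label{pcov}
p_{\rm cov}(i)=\pi\lambda\gamma_1q_i\int_0^\infty e^{-\pi\lambda\gamma_1q_i\beta r-\mu T\sigma^2r^{\alpha/2}}\,{\rm d}r .
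\end{equation}
The constant $\beta=\beta(T,\alpha)$ depends on the fading of the interferers, but not on the density or the common transmit power. The DSR is $\lambda(1-\gamma_1)\sum_ip_i\,p_{\rm cov}(i)$.

Throughout the paper, $|x|=\sum_ix_i$ for a vector $x\geq0$, $H_n=\sum_{i\leq n}1/i$, and
\[
k=\frac{\alpha}{2},\qquad \theta=\frac{1}{k+1},\qquad g=\Gamma(k+1),\qquad
s=\frac{\pi\lambda\gamma_1\beta}{(\mu T\sigma^2)^{1/k}}.
\]
As the SNR $1/(\mu\sigma^2)$ ranges over $(0,\infty)$, so does $s$.

\begin{lem}
\label{lemF}
Let $F(x)=x\int_0^\infty e^{-xw-w^k}{\rm d}w$, $G=1-F$ and $f=F'$. Then $p_{\rm cov}(i)=F(sq_i)/\beta$, and:
\begin{enumerate}
\item[(a)] $f$ is a continuous, positive, strictly decreasing probability density on $[0,\infty)$;
\item[(b)] $x^kG(x)$ increases to $g$, and $x^{k+1}f(x)\to kg$, as $x\to\infty$;
\item[(c)] $y\mapsto F(y^{-1/k})$ is convex and decreasing on $(0,\infty)$.
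\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{AppLem}.
\end{proof}

Hence the DSR equals $\lambda(1-\gamma_1)\beta^{-1}D(sq)$, and its maximum over $q$ equals $\lambda(1-\gamma_1)\beta^{-1}V(s)$, where
\[
D(x)=\sum_{i=1}^Mp_iF(x_i),\qquad V(s)=\max_{x\geq0,\ |x|=s}D(x).
\]

\begin{defi}
{\bf Margin.} The margin of a caching pmf $q$ and the least margin are
\[
K(p,q)=\inf\{K>0: D(Ksq)\geq V(s)\ \text{for all } s>0\},\qquad K^*(p)=\inf_qK(p,q).
\]
More generally, $K_L^*(p)$ is the infimum of those $K$ for which there are pmfs $q^{(1)},\dots,q^{(L)}$ with $\max_jD(Ksq^{(j)})\geq V(s)$ for all $s>0$. Thus $K_1^*=K^*$.
\end{defi}

A margin $K$ means that $q$, with the transmit power raised by the factor $K^{\alpha/2}$, matches the optimized DSR at every SNR, density and threshold. This is $5\alpha\log_{10}K$ dB. Equivalently, $q$ matches the optimized success probability per receiver when the density is raised by the factor $K$. Since $V$ is strictly increasing, every margin is at least $1$.

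We call a vector $x\geq0$ \emph{sufficient} if $D(sx)\geq V(s)$ for all $s>0$. The sufficient vectors form a closed set that contains $(1,\dots,1)$, and increasing a coordinate preserves sufficiency. Therefore
\[
K^*(p)=\min\{|x|: x\text{ is sufficient}\}.
\]
Every coordinate of a sufficient vector is positive, because $V(s)\to\sum_ip_i$ as $s\to\infty$.

The benchmark $V(s)$ has the usual water-filling form, as in \cite{Blaszczyszyn2015,Chae2016}.

\begin{lem}
\label{lemWF}
Define $\phi(t)=0$ for $0<t\leq1$, and $\phi(t)=f^{-1}(f(0)/t)$ for $t>1$. The equation $\sum_i\phi(p_i/\tau)=s$ is a bijection between $s>0$ and $\tau\in(0,p_1)$. The maximum $V(s)$ is attained at $z_i=\phi(p_i/\tau)$, and
\begin{equation}
\label{kkt}
p_if(z_i)=f(0)\min(p_i,\tau).
\end{equation}
There are constants $0<c_1\leq1\leq c_2$, depending only on $\alpha$, such that
\begin{equation}
\label{phibounds}
\phi(t)\leq c_2t^\theta\ \text{ and }\ tG(\phi(t))\leq c_2t^\theta\quad(t>0),\qquad \phi(t)\geq c_1t^\theta\quad(t\geq2).
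\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{AppLem}.
\end{proof}

\section{The Margin for General Request Distributions}
\label{General}
We first record that ignoring the noise has a cost for every nonuniform demand. Let $\tilde q_i=p_i^\theta/\sum_jp_j^\theta$ denote the flattened pmf (\ref{flat}).

\begin{lem}
\label{lemFlat}
Every pmf $q$ satisfies $K(p,q)\geq p_1/\sum_ip_iq_i$, and $K^*(p)=1$ if and only if $p$ is uniform. For Zipf requests $p_i\propto i^{-\gamma}$ with fixed $0<\gamma<k+1$,
\begin{equation}
\label{flatLB}
K(p,\tilde q)\geq\frac{\sum_{i\leq M}i^{-\gamma\theta}}{\sum_{i\leq M}i^{-\gamma-\gamma\theta}}=M^{\min(\gamma,\,1-\gamma\theta)+o(1)}.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{AppLem}.
\end{proof}

The weakness of $\tilde q$ lies in its normalization, which lets a long tail of unpopular files take the storage away from the popular ones. To repair it, we normalize each file only against files of comparable or higher popularity. Assign file $i$ to the level $\ell(i)=\lfloor\log_2(p_1/p_i)\rfloor$, and put
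\begin{equation}
\label{defS}
Z_l=\sum_{i:\,\ell(i)\leq l}p_i^\theta,\qquad u_i=\frac{p_i^\theta}{Z_{\ell(i)}},\qquad S(p)=|u|=\sum_{l\geq0}\Big(1-\frac{Z_{l-1}}{Z_l}\Big),
\end{equation}
where $Z_l=0$ for $l<0$. The term $l=0$ equals $1$, and each later term is at most $\ln(Z_l/Z_{l-1})$. Thus $1\leq S(p)\leq1+\ln M$.

\begin{theo}
\label{thGeneral}
There are constants $c,C>0$, depending only on $\alpha$, such that for every $M$, every request pmf $p$ and every integer $L\geq1$,
\[
c\Big(1+\frac{S(p)}{L}\Big)\leq K_L^*(p)\leq C\Big(1+\frac{S(p)}{L}\Big).
\]
Moreover, the caching pmf $u/S(p)$ has margin at most $CS(p)$.
\end{theo}
\begin{proof}
See Appendix~\ref{AppGeneral}.
\end{proof}

{\bf Discussion.} Up to constants, $S(p)$ counts how often the optimized cache moves most of its storage to new files as the SNR increases. It is also, up to constants, the number of distributions needed for a bounded margin. In particular, $\lceil\log_2(1+\ln M)\rceil$ bits of information about $s$ at placement time always suffice for a margin of $2C$.

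Some demands need no such information. For geometric requests $p_i\propto\xi^i$ with $0<\xi<1$, no level has more files than level $0$. Then $Z_l/Z_0\leq2^\theta/(1-2^{-\theta})$ for all $l$, so the least margin is bounded uniformly in $\xi$ and $M$.

\section{Zipf Requests and Benford's Law}
\label{Zipf}
We now take $p_i\propto i^{-\gamma}$, writing $\gamma$ for $\gamma_r$. For $0<\gamma<k+1$, Lemma~\ref{lemF} shows that the integrals
\[
I=\int_0^\infty f(x)^{1/\gamma}\,{\rm d}x,\qquad J=\int_0^\infty x^{\gamma-1}f(x)\,{\rm d}x
\]
are finite. Define
\begin{equation}
\label{kappa}
\kappa=\Big(\frac{I^\gamma}{J}\Big)^{1/(1-\gamma)}\quad(\gamma\neq1),\qquad
\kappa=\exp\int_0^\infty f(x)\ln\big(xf(x)\big)\,{\rm d}x\quad(\gamma=1).
\end{equation}

\begin{theo}
\label{thZipf}
Fix $\alpha>2$ and $\gamma>0$, let $p$ be the Zipf$(\gamma)$ pmf on $M$ files, and let $M\to\infty$.
\begin{enumerate}
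\item[(a)] If $\gamma<1+\alpha/2$, then $K^*(p)\sim\kappa\ln M$. Every sequence of caching pmfs $q$ with $K(p,q)\sim K^*(p)$ satisfies
\[
\sum_{i=1}^M\Big|q_i-\log_{M+1}\Big(1+\frac1i\Big)\Big|\to0 .
\]
\item[(b)] If $\gamma=1+\alpha/2$, then $K^*(p)\sim(1+\alpha/2)^{-2/\alpha}\ln\ln M$.
\item[(c)] If $\gamma>1+\alpha/2$, then $K^*(p)\leq K(p,\tilde q)=O(1)$.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix~\ref{AppZipf}.
\end{proof}

{\bf Discussion.} Part (a) applies in particular to the exact minimizers of the margin. It does not say that $F_B$ itself attains the constant $\kappa$. Our construction adds a correction of vanishing relative mass to handle very low and very high SNR.

The uncorrected law still has the right order in this regime. The optimizer $z$ is nonincreasing, so $z_i\leq s/i\leq s\log_2(1+1/i)$. This gives $K(p,F_B)\leq\log_2(M+1)$ for every $p$, in contrast with the polynomial margin (\ref{flatLB}) of flattening.

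\section{Caching When Only the Ranking Is Known}
\label{Ranking}
Suppose now that the designer knows only the order of the popularities. In this section each transmitter stores $N$ files, with $1\leq N\leq M$. Let $q_i$ be the probability that a cache contains file $i$. Every vector in
\[
\mathcal Q=\{q\in[0,1]^M:|q|=N\}
\]
is realized by some random set of $N$ files \cite[Fact~1]{Blaszczyszyn2015}. Since files are served one at a time, (\ref{pcov}) is unchanged. We define $K(p,q)$ as before, with $V(s)=\max_{q'\in\mathcal Q}D(sq')$. Let
\[
a_n=1\quad(n\leq N),\qquad a_n=N\big(n^{k+1}-(n-1)^{k+1}\big)^{-1/k}\quad(n>N).
\]

\begin{theo}
\label{thRank}
For every $q\in\mathcal Q$, with the convention $0^{-k}=\infty$,
\begin{equation}
\label{rankformula}
\sup_{p_1\geq\dots\geq p_M>0}K(p,q)=\max_{n\leq M}\ \min\Big(1,\frac Nn\Big)\Big(\frac1n\sum_{i=1}^nq_i^{-k}\Big)^{1/k}.
\end{equation}
The minimum of this quantity over $\mathcal Q$ is
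\[
K_{\rm rank}=1+\sum_{n=N+1}^M\big(n^{k+1}-(n-1)^{k+1}\big)^{-1/k}=(k+1)^{-1/k}\ln\frac MN+O(1),
\]
and it is attained only by $q_n=a_n/K_{\rm rank}$.
\end{theo}
\begin{proof}
See Appendix~\ref{AppRank}.
\end{proof}

{\bf Discussion.} For $N=1$, the formal limit $k\to0$ gives the weights $(n-1)^{n-1}/n^n$ of the minimax code for ordered probabilities \cite{Ryabko1979}. The factor $(k+1)^{1/k}$ gained over the harmonic bound is the constant in Knopp's version of Hardy's inequality for the power mean of order $-k$ \cite{Knopp1928}.

\section{Numerical Results and Discussion}
\label{Numerical}
We take $\alpha=4$ and one file per cache.

{\bf Flattening versus the ranking-only rule.} Table~\ref{tab} evaluates the lower bound (\ref{flatLB}) for $\gamma_r=3/4$, together with $K_{\rm rank}$. At $M=1000$, the rule of Theorem~\ref{thRank} needs at least $16$ dB less margin than flattening, although it does not use the popularity values.

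\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$M$ & $10$ & $10^2$ & $10^3$ & $10^4$\\ \hline
Lower bound on $K(p,\tilde q)$ & 2.38 (7.5 dB) & 8.00 (18.1 dB) & 31.6 (30.0 dB) & 136 (42.7 dB)\\ \hline
$K_{\rm rank}$ & 2.30 (7.2 dB) & 3.63 (11.2 dB) & 4.96 (13.9 dB) & 6.29 (16.0 dB)\\ \hline
\end{tabular}
\caption{Rounded margins for $\alpha=4$. The first row is for $\gamma_r=3/4$, and the second is a guarantee for every request pmf.}
\label{tab}
\end{table}

The bound (\ref{flatLB}) is derived at low SNR, but the loss is not confined to poor coverage. For $1<\gamma_r<3$, the optimized cache reaches any fixed fraction below one of the noise-free DSR at a value of $s$ bounded in $M$. Since $D(s\tilde q)\leq f(0)s\tilde q_1$, flattening needs $s$ of order at least $M^{1-\gamma_r/3}$ to do so.

{\bf The value of knowing the Zipf exponent.} Let $E_1,E_2$ be independent unit exponentials. Then $F$ is the distribution function of $E_1/\sqrt{E_2}$. For $\gamma_r=1$, (\ref{kappa}) says that $-\ln\kappa$ is the differential entropy of $\ln E_1-\frac12\ln E_2$. The variable $\ln E_1$ has variance $\pi^2/6$ and entropy $1.5772\ldots$ nats. The Gaussian entropy bound and the entropy power inequality give $0.168<\kappa<0.185$. The corresponding constant in Theorem~\ref{thRank} is $1/\sqrt3$. Hence knowing the exponent, and not just the ranking, is worth about $10$ dB as $M\to\infty$.

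\section{Conclusions}
In the sequential Poisson model with unit caches, the margin needed to cache without knowing the SNR is given, up to constants, by the sum $S(p_r)$. For Zipf requests, the number $1+\alpha/2$ that sets the amount of flattening in \cite{Malak2016} is also the critical request exponent. Flattening has a bounded margin above it, and the minimax caching distribution approaches Benford's law below it.

Our lower bounds take the worst case over all SNRs. They do not cover spatially dependent placement, simultaneous transmission of different files, or a transmitter fraction that adapts to the SNR. The corresponding margins remain to be determined.

\appendices

\section{Proofs of Lemmas \ref{lemF}--\ref{lemFlat}}
\label{AppLem}
{\bf Lemma~\ref{lemF}.} Substituting $w=(\mu T\sigma^2)^{1/k}r$ in (\ref{pcov}) gives $F(sq_i)/\beta$. Integration by parts, followed by differentiation, gives
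\[
G(x)=k\int_0^\infty w^{k-1}e^{-xw-w^k}{\rm d}w,\qquad f(x)=k\int_0^\infty w^ke^{-xw-w^k}{\rm d}w .
\]
This proves (a). The substitution $v=xw$ and monotone convergence prove (b). The same substitution gives $F(y^{-1/k})=\int_0^\infty e^{-v-yv^k}{\rm d}v$, which proves (c).

{\bf Lemma~\ref{lemWF}.} The sum $\sum_i\phi(p_i/\tau)$ decreases continuously and strictly from $\infty$ to $0$ on $(0,p_1)$. Equation (\ref{kkt}) follows from the definition of $\phi$. It gives the Karush--Kuhn--Tucker conditions for the concave program, with multiplier $f(0)\tau$.

By Lemma~\ref{lemF}, $(1+x)^{k+1}f(x)$ and $(1+x)^kG(x)$ are bounded above and below by positive constants. Hence, for $t\geq1$, $1+\phi(t)$ is within constant factors of $t^\theta$, and $tG(\phi(t))$ is within constant factors of $t^{1-k\theta}=t^\theta$. For $t\geq2$ we have $\phi(t)\geq\phi(2)>0$, so $\phi(t)$ is comparable to $1+\phi(t)$. For $t\leq1$ we have $tG(\phi(t))=t\leq t^\theta$. These facts give (\ref{phibounds}).

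{\bf Lemma~\ref{lemFlat}.} If $Kq$ is sufficient, then
\[
f(0)Ks\sum_ip_iq_i\geq D(Ksq)\geq V(s)\geq p_1F(s).
\]
Dividing by $s$ and letting $s\to0$ proves the first claim, and (\ref{flatLB}) is the case $q=\tilde q$. If $K=1$, then $q$ is supported on files with $p_i=p_1$. A sufficient vector has full support, so $p$ is uniform. Conversely, for uniform $p$, concavity makes the uniform $q$ optimal at every $s$.

\section{Proof of Theorem \ref{thGeneral}}
\label{AppGeneral}
Rescaling $p$ changes neither the margins nor $u$, so we normalize $p_1=1$. Level $l$ then consists of the files with $2^{-l-1}<p_i\leq2^{-l}$. Note that $\theta<1/2$.

{\bf A sufficient condition at one SNR.} Set
\[
R=\frac{8f(0)}{F(1)}\geq8,\qquad c_3=\frac1{c_1}+2,\qquad B=2c_2c_3R .
\]
Fix $s$, take $\tau$ and $z$ from Lemma~\ref{lemWF}, and let $m\geq0$ satisfy $2^{-m-1}<\tau\leq2^{-m}$. We claim that $D(Bsx)\geq V(s)$ for every $x\geq0$ with
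\begin{equation}
\label{hyp}
x_i\geq\frac{p_i^\theta}{Z_{\max(\ell(i),\,m-2)}}\quad\text{whenever }\ell(i)\leq m .
\end{equation}

Files with $\ell(i)>m$ have $z_i=0$. Files with $\ell(i)\leq m-2$ have $p_i>2\tau$, so (\ref{phibounds}) and $|z|=s$ give $Z_{m-2}\leq\tau^\theta s/c_1$. For these files,
\[
Bsx_i\geq Bc_1(p_i/\tau)^\theta\geq z_i .
\]

It remains to compare the contributions of the set $\mathcal E$ of files at levels $m-1$ and $m$. Let $n$ be its size. On $\mathcal E$ we have $\tau/2<p_i<4\tau$. Thus
\[
Z_m\leq\tau^\theta(s/c_1+2n)\leq c_3\tau^\theta\max(n,Rs),
\]
and therefore
\[
Bsx_i\geq2c_2\Big(\frac{p_i}{\tau}\Big)^\theta\frac{Rs}{\max(n,Rs)},\qquad i\in\mathcal E .
\]
If $n\leq Rs$, the right side is at least $z_i$. If $n>Rs$, it is at least $Rs/n$. In that case $Rs/n<1$, and concavity of $F$ gives
\[
\sum_{i\in\mathcal E}p_iF(Bsx_i)\geq\frac\tau2\,n\,F(1)\frac{Rs}{n}=4\tau f(0)s\geq\sum_{i\in\mathcal E}p_if(0)z_i\geq\sum_{i\in\mathcal E}p_iF(z_i).
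\]
This proves the claim.

{\bf Upper bound.} The vector $u$ satisfies (\ref{hyp}) for every $m$. Hence $Bu$ is sufficient, and $K(p,u/S)\leq BS$, where $S=S(p)$.

For general $L$, let $w_l=1-Z_{l-1}/Z_l\in[0,1]$. Partition the integers $l\geq0$ into at most $L$ intervals according to the value of $\lceil L(w_0+\dots+w_l)/S\rceil$. Let $\mathcal I$ be one of these intervals and $j$ its first element. The weights of its other elements sum to at most $S/L$. Put
\[
x_i=p_i^\theta/Z_{\max(\ell(i),\,j-2)}\quad\text{if }\ell(i)\leq\sup\mathcal I,\qquad x_i=0\quad\text{otherwise}.
\]
This vector satisfies (\ref{hyp}) for every $m\in\mathcal I$. The levels up to $j-2$ contribute at most $1$ to $|x|$ in total, and levels $j-1$ and $j$ contribute at most $1$ each. Thus $|x|\leq3+S/L$. Normalizing these vectors, one for each interval, gives $K_L^*\leq B(3+S/L)$.

{\bf A necessary condition at one SNR.} Let $\rho=2c_2(1+1/f(0))/c_1>2$. Suppose that $-1\leq j<l$ and $Z_j\leq Z_l/\rho$. Take $\tau=2^{-l-2}$, with the corresponding $s$ and $z$. We claim that $D(sx)\geq V(s)$ implies
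\begin{equation}
\label{nec}
\sum_{i:\,\ell(i)>j}\min\big(1,2^{l+2-\ell(i)}\big)\,x_i\geq\frac12 .
\end{equation}

For $\ell(i)\leq j$, use $F(sx_i)-F(z_i)\leq G(z_i)$. For the other files, use the tangent to $F$ at $z_i$ and (\ref{kkt}). This gives
\[
0\leq D(sx)-D(z)\leq\sum_{\ell(i)\leq j}p_iG(z_i)+f(0)\sum_{\ell(i)>j}\min(p_i,\tau)(sx_i-z_i).
\]
We have $\min(p_i,\tau)z_i=\tau z_i$ and $|z|=s$. Dividing by $f(0)\tau s$ and applying (\ref{phibounds}), we obtain
\begin{align*}
\sum_{\ell(i)>j}\min\Big(1,\frac{p_i}\tau\Big)x_i
&\geq1-\frac1s\sum_{\ell(i)\leq j}\Big(z_i+\frac{p_iG(z_i)}{\tau f(0)}\Big)\\
&\geq1-\frac{c_2(1+1/f(0))\,\tau^{-\theta}Z_j}{s}.
\end{align*}
Files of level at most $l$ have $p_i>2\tau$, so $s\geq c_1\tau^{-\theta}Z_l$. The last expression is therefore at least $1/2$. Since $p_i/\tau\leq2^{l+2-\ell(i)}$, (\ref{nec}) follows.

{\bf Lower bound.} Put $l_0=-1$ and $l_1=0$. For $r\geq1$, let $l_{r+1}$ be the least $l$ with $Z_l\geq\rho Z_{l_r}$, as long as one exists. Let $l_\nu$ be the last term, and set $l_{\nu+1}=\infty$. For $1\leq r\leq\nu$, we have $w_{l_r}\leq1$ and
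\[
\sum_{l_r<l<l_{r+1}}w_l\leq\sum_{l_r<l<l_{r+1}}\ln\frac{Z_l}{Z_{l-1}}\leq\ln\rho .
\]
Hence $S\leq\nu(1+\ln\rho)$.

Consider the $\nu$ inequalities (\ref{nec}) with $(j,l)=(l_{r-1},l_r)$. A given $x_i$ appears only when $l_{r-1}<\ell(i)$. At most one such $r$ has $l_r\geq\ell(i)$. The others have distinct values $l_r<\ell(i)$, so their coefficients sum to at most $1+1+\frac12+\frac14+\dots=3$. The total coefficient of $x_i$ is thus at most $4$.

Suppose that $L$ pmfs achieve the margin $K$. One of them, say $q$, satisfies $D(Ksq)\geq V(s)$ for at least $\nu/L$ of these $\nu$ values of $s$. Summing the corresponding inequalities with $x=Kq$ gives $4K\geq\nu/(2L)$. Therefore
\[
K\geq\max\Big(1,\ \frac{S}{8L(1+\ln\rho)}\Big),
\]
which completes the proof.

\section{Proof of Theorem \ref{thZipf}}
\label{AppZipf}
We normalize $p_i=i^{-\gamma}$. Constants may depend on $\alpha$ and $\gamma$, but not on $M$. Let
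\[
W(s)=\sum_ip_i-V(s)=\min_{x\geq0,\ |x|=s}\ \sum_ip_iG(x_i).
\]
We will use the following fact twice. If $z_n>0$, then $p_i/\tau>2^\gamma$ for $i\leq n/2$, so $s\geq\lfloor n/2\rfloor\phi(2^\gamma)$. Hence for each $A$ there is an $n_A$, independent of $M$, such that
\begin{equation}
\label{head}
z_i\leq s\,1_{\{i\leq n_A\}}\quad\text{for all $i$, whenever } s\leq A .
\end{equation}

\subsection{The case $\gamma<k+1$}
Let $h_i=1/i$ and $\Lambda(y)=\int_1^yv^{-\gamma}{\rm d}v$.

{\bf Comparison with the harmonic vector.} We first show that, for fixed $c>0$,
\begin{equation}
\label{limit}
s^{\gamma-1}\big[D(csh)-V(s)\big]\to J\int_\kappa^cy^{-\gamma}{\rm d}y\qquad\text{as } s\to\infty\text{ and } M/s\to\infty .
\end{equation}

Put $b=I/f(0)^{1/\gamma}$ and $\psi(v)=\phi((bv)^{-\gamma})$. The function $\psi$ is continuous and nonincreasing on $(0,\infty)$, and it vanishes for $v\geq1/b$. For $x\geq0$,
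\begin{equation}
\label{levelset}
\psi(v)>x\iff v<f(x)^{1/\gamma}/I ,
\end{equation}
so $\int_0^\infty\psi=1$.

Writing $\tau=(b/t)^\gamma$, we have $z_i=\psi(i/t)$ and $s=\sum_{i\leq M}\psi(i/t)\leq t$. When $t\leq bM$, this Riemann sum covers the whole support of $\psi$, and then $s/t\to1$ as $t\to\infty$. In particular $s\sim bM$ at $t=bM$. Since $s$ increases with $t$, the regime of (\ref{limit}) eventually has $t\leq bM$, and therefore $t/s\to1$.

The left side of (\ref{limit}) equals
\[
\frac1s\sum_{i\leq M}(i/s)^{-\gamma}\big[F(cs/i)-F(\psi(i/t))\big].
\]
Assume $1\leq t/s\leq2$ and write $v=i/s$. For $v\leq2/b$, Lemma~\ref{lemF}(b) and (\ref{phibounds}) bound the absolute value of the summand by
\[
v^{-\gamma}G(c/v)+v^{-\gamma}G(z_i)=O(v^{k-\gamma}+v^{-\gamma\theta})=O(v^{-\gamma\theta}).
\]
For $v>2/b$ we have $z_i=0$, and the summand is $O(v^{-\gamma-1})$. The function $\min(v^{-\gamma\theta},v^{-\gamma-1})$ is decreasing, and it is integrable because $\gamma\theta<1$. By dominated convergence, the sum tends to
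\[
\int_0^\infty v^{-\gamma}\big[F(c/v)-F(\psi(v))\big]{\rm d}v
=\int_0^\infty f(x)\Big[\Lambda\Big(\frac cx\Big)-\Lambda\Big(\frac{f(x)^{1/\gamma}}{I}\Big)\Big]{\rm d}x .
\]
Here we wrote $F(y)=\int_0^\infty f(x)1_{\{x<y\}}{\rm d}x$, and used (\ref{levelset}) and Fubini's theorem. The last integral equals $(Jc^{1-\gamma}-I^\gamma)/(1-\gamma)$ if $\gamma\neq1$, and $\ln(c/\kappa)$ if $\gamma=1$. By (\ref{kappa}), this proves (\ref{limit}).

{\bf Upper bound.} Fix $c>\kappa$. By (\ref{limit}), there is an $A$ such that $D(csh)\geq V(s)$ whenever $A\leq s\leq M/A$. The range $s<A$ is covered by (\ref{head}).

Let $s>M/A$. If $p_M/\tau\geq2$, then (\ref{phibounds}) gives $(p_M/\tau)^\theta\leq s/(c_1M)$. Otherwise, $(p_M/\tau)^\theta\leq2\leq2As/M$. In both cases, for a constant $C_A$,
\[
z_i\leq c_2(p_i/\tau)^\theta\leq C_A\frac sM\Big(\frac Mi\Big)^{\gamma\theta}.
\]
Consequently, the vector
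\[
x_i=\frac ci+1_{\{i\leq n_A\}}+\frac{C_A}M\Big(\frac Mi\Big)^{\gamma\theta}
\]
is sufficient. Its mass is at most $cH_M+n_A+C_A/(1-\gamma\theta)$. Letting $M\to\infty$ and then $c\downarrow\kappa$ gives $\limsup K^*/\ln M\leq\kappa$.

{\bf Lower bound.} We average the constraints over all SNRs. For $y_0,y_1>0$, we have $F(sy_1)-F(sy_0)=\int_{y_0}^{y_1}sf(sy)\,{\rm d}y$, and hence
\[
\int_0^\infty\big[F(sy_1)-F(sy_0)\big]s^{\gamma-2}{\rm d}s=J\int_{y_0}^{y_1}y^{-\gamma}{\rm d}y .
\]
Let $x$ be sufficient, and put $r_i=ix_i/\kappa>0$. Applying this identity to each file gives
\begin{equation}
\label{mellin}
\int_0^\infty\big[D(sx)-D(\kappa sh)\big]s^{\gamma-2}{\rm d}s=J\kappa^{1-\gamma}\sum_{i\leq M}\frac{\Lambda(r_i)}{i}.
\end{equation}

The bracket is at least $V(s)-D(\kappa sh)$. Given $\varepsilon>0$, we bound it from below in three ranges.
\begin{itemize}
\item By (\ref{limit}) with $c=\kappa$, there is an $A\geq1$ such that it is at least $-\varepsilon s^{1-\gamma}$ on $[A,M/A]$. This range contributes at least $-\varepsilon\ln M$.
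\item For $s<A$, it is at least $-f(0)\kappa s\sum_{i\geq1}i^{-\gamma-1}$. This range contributes at least $-O_A(1)$, since $\gamma>0$.
\item For $s>M/A$, it is at least $-W(s)$, and
\[
W(s)\leq\sum_ip_iG(s\tilde q_i)\leq gs^{-k}\Big(\sum_ip_i^\theta\Big)^{k+1}=O\big(s^{-k}M^{k+1-\gamma}\big).
\]
This range contributes at least $-O_A(1)$, since $\gamma<k+1$.
\end{itemize}

Let $\eta_i=1/(iH_M)$. We conclude from (\ref{mellin}) that $\sum_i\eta_i\Lambda(r_i)\geq-o(1)$, uniformly over sufficient $x$. The function $\omega(r)=r-1-\Lambda(r)$ is convex, nonnegative, and zero only at $r=1$. We obtain
\begin{equation}
\label{stab}
\frac{|x|}{\kappa H_M}-1=\sum_i\eta_i(r_i-1)\geq\sum_i\eta_i\,\omega(r_i)-o(1).
\end{equation}
Thus $\liminf K^*/\ln M\geq\kappa$.

{\bf Convergence to Benford's law.} Suppose that $K(p,q)\sim K^*(p)$, and take $x=K(p,q)q$. The left side of (\ref{stab}) tends to $0$, so $\sum_i\eta_i\omega(r_i)\to0$. By convexity, for each $\varepsilon>0$ there is a $C_\varepsilon$ with $|r-1|\leq\varepsilon+C_\varepsilon\omega(r)$ for all $r>0$. Hence $\sum_i\eta_i|r_i-1|\to0$.

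Since $q_i=\eta_ir_i\,\kappa H_M/|x|$, it follows that $\sum_i|q_i-\eta_i|\to0$. Finally,
\[
\sum_{i\leq M}\big|1/i-\ln(1+1/i)\big|=H_M-\ln(M+1)\leq1,
\]
so $\sum_i|\eta_i-F_B(i)|\leq2/H_M$. This proves (a).

\subsection{The case $\gamma=k+1$}
Here $p_i^\theta=1/i$. Let $m=\min(s,M)$.

{\bf The optimal outage.} We claim that
\begin{equation}
\label{Wcrit}
W(s)\sim gs^{-k}(\ln m)^{k+1}\qquad\text{as } m\to\infty .
\end{equation}
For the upper bound, take $n=\lfloor m\rfloor$ and allocate $s/(iH_n)$ to each file $i\leq n$. These files contribute at most $gs^{-k}H_n^{k+1}$. The remaining files, if there are any, contribute $O(s^{-k})$.

For the lower bound, fix $\varepsilon>0$ and choose $d$ such that $G(y)\geq(1-\varepsilon)gy^{-k}$ for $y\geq d$. Take $n=\min(\lfloor s/\ln s\rfloor,M)$. Since $G$ is decreasing, H\"older's inequality gives
\[
W(s)\geq(1-\varepsilon)g\sum_{i\leq n}p_i(z_i+d)^{-k}\geq(1-\varepsilon)g\,\frac{H_n^{k+1}}{(s+nd)^k}.
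\]
We have $n=o(s)$ and $H_n\sim\ln m$, so (\ref{Wcrit}) follows.

{\bf Upper bound.} Fix $c>(k+1)^{-1/k}$ and let $x_i=c/(iH_i)$. Then
\[
\sum_ip_iG(sx_i)\leq\frac{g}{(cs)^k}\sum_{i\leq m}\frac{H_i^k}{i}+O(s^{-k})=\big(1+o(1)\big)\frac{gs^{-k}(\ln m)^{k+1}}{(k+1)c^k}.
\]
By (\ref{Wcrit}), there is an $A$ such that this is at most $W(s)$ whenever $m\geq A$. By (\ref{head}), the vector $x_i+1_{\{i\leq n_A\}}$ is sufficient for $M\geq A$. Its mass is $(c+o(1))\ln\ln M$.

{\bf Lower bound.} Let $x$ be sufficient. Then $y_i=x_i+1/(iH_i^2)$ is also sufficient, and $|y|\leq|x|+2$. Put $P_n=\sum_{i\leq n}p_iy_i^{-k}$.

For $n\leq M$, take $s=nH_n^3$. Then $sy_i\geq H_n$ for all $i\leq n$, and $n\leq m\leq nH_n^3$. Apply Lemma~\ref{lemF}(b) and (\ref{Wcrit}) to the inequality $\sum_{i\leq n}p_iG(sy_i)\leq W(s)$. For each $\varepsilon>0$, we obtain an $n_0$, independent of $M$ and $x$, with
\[
P_n\leq(1+\varepsilon)H_n^{k+1},\qquad n_0\leq n\leq M .
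\]
For $n<n_0$, we use $P_n\leq P_{n_0}$. Summation by parts gives
\begin{align*}
\sum_{i\leq M}\frac{p_iy_i^{-k}}{H_i^{k+1}}
&=\frac{P_M}{H_M^{k+1}}+\sum_{n<M}\frac{P_n}{H_n^{k+1}}\Big[1-\Big(\frac{H_n}{H_{n+1}}\Big)^{k+1}\Big]\\
&\leq(1+\varepsilon)(k+1)\ln H_M+O_\varepsilon(1),
\end{align*}
where we used $1-t\leq-\ln t$. By H\"older's inequality,
\[
\Big(\sum_{i\leq M}\frac1{iH_i}\Big)^{k+1}\leq|y|^k\sum_{i\leq M}\frac{p_iy_i^{-k}}{H_i^{k+1}} .
\]
Both $\sum_{i\leq M}1/(iH_i)$ and $\ln H_M$ are asymptotic to $\ln\ln M$. Letting $M\to\infty$ and then $\varepsilon\to0$ gives $\liminf K^*/\ln\ln M\geq(k+1)^{-1/k}$. This proves (b).

\subsection{The case $\gamma>k+1$}
Since $Z_0\geq1$, we have $u_i\leq p_i^\theta$. By Appendix~\ref{AppGeneral}, the vector $(Bp_i^\theta)_i$ is sufficient. Hence $K(p,\tilde q)\leq B\sum_{i\geq1}i^{-\gamma\theta}$, which is finite because $\gamma\theta>1$. This proves (c).

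\section{Proof of Theorem \ref{thRank}}
\label{AppRank}
Let $e_n=\min(1,N/n)$. We show that $D(sx)\geq V(s)$ holds for all $s$ and all ordered $p$ if and only if
\begin{equation}
\label{prefix}
\sum_{i\leq n}x_i^{-k}\leq ne_n^{-k},\qquad n=1,\dots,M .
\end{equation}
Taking $x=Kq$ then gives (\ref{rankformula}).

Assume (\ref{prefix}), and let $q'\in\mathcal Q$. The mean of the first $n$ entries of $q'$ is at most $e_n$. By concavity of $F$, and then by Jensen's inequality with Lemma~\ref{lemF}(c),
\[
\sum_{i\leq n}F(sq_i')\leq nF(se_n)\leq nF\Big(s\Big[\frac1n\sum_{i\leq n}x_i^{-k}\Big]^{-1/k}\Big)\leq\sum_{i\leq n}F(sx_i).
\]
Multiply by $p_n-p_{n+1}\geq0$, where $p_{M+1}=0$, and sum over $n$. This gives $D(sq')\leq D(sx)$.

Conversely, fix $n$ and choose $q'\in\mathcal Q$ whose first $n$ entries equal $e_n$. In the inequality $D(sx)\geq D(sq')$, let $p$ tend to the uniform pmf on the first $n$ files. This gives $\sum_{i\leq n}G(sx_i)\leq nG(se_n)$ for every $s$. Multiplying by $s^k/g$ and letting $s\to\infty$ gives (\ref{prefix}).

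It remains to minimize $|x|$ subject to (\ref{prefix}). The vector $a$ is nonincreasing and meets every constraint with equality. Let $x$ satisfy (\ref{prefix}), and put $d_n=\sum_{i\leq n}(a_i^{-k}-x_i^{-k})\geq0$. The function $y^{-1/k}$ is strictly convex. Using its tangent at $a_i^{-k}$, summing by parts, and setting $a_{M+1}=0$, we obtain
\[
|x|-|a|\geq\frac1k\sum_{i\leq M}a_i^{k+1}\big(a_i^{-k}-x_i^{-k}\big)=\frac1k\sum_{n\leq M}\big(a_n^{k+1}-a_{n+1}^{k+1}\big)d_n\geq0 .
\]
The first inequality is strict unless $x=a$.

Since $|Kq|=KN$ and $|a|=NK_{\rm rank}$, every $q\in\mathcal Q$ has worst-case margin at least $K_{\rm rank}$. Equality holds exactly for $q=a/K_{\rm rank}$, which lies in $\mathcal Q$. Finally, by the mean value theorem, the $n$th summand of $K_{\rm rank}$ lies between $(k+1)^{-1/k}/n$ and $(k+1)^{-1/k}/(n-1)$. This gives the asymptotic formula.

\end{document}
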